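# LIMIT LAWS FOR THE MAXIMUM OVER TRIAL PERIODS OF A NEAREST NEIGHBOR ESTIMATOR OF THE INTENSITY FUNCTION OF A CYCLIC POISSON PROCESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A cyclic Poisson process, whose intensity function has bounded variation over a period, is observed in $[0,n]$. The $k$-th nearest neighbor estimator of the intensity at a given point needs a value for the period. We find the asymptotic distribution of its maximum when this value runs through a fixed interval. One formula covers $2\le k\le n^{1-\varepsilon}$ for a constant intensity, and $2\le k\le(c_*-\varepsilon)\log n$ for a nonconstant one, with $c_*$ explicit. For fixed $k$ it gives a Fréchet law, in which harmonics produce a factor involving $\zeta(k)$. For growing $k$ it gives a Gumbel law. At the unique peak of a continuous intensity, when the interval surrounds the period and contains no other multiple of it, $c_*$ is sharp and is also the threshold for the maximizer to estimate the period consistently.

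*AMS 2010 subject classifications:* 62E20, 62G05, 60G55, 60G70.

*Key words and phrases:* cyclic Poisson process, nearest neighbor estimator, period, scan statistic, extreme values, harmonics, phase transition.

## 1. INTRODUCTION

Consider a Poisson process $X$ on $\mathbf R$ whose intensity function $\lambda$ has period $\tau$. Throughout, $\lambda$ has bounded variation on $[0,\tau]$, and
$$\theta=\frac1\tau\int_0^\tau\lambda(x)\,dx>0,\qquad R=\frac{\sup\lambda}{\theta}.$$
Let $s_1,s_2,\ldots$ be the points of $X$ in $[0,n]$. Fix $s\ge0$, and let $k=k_n\ge2$ be integers.

Mangku [12] estimates $\lambda(s)$ by $\hat\tau_nk/(2n|\hat s_{(k)}-s|)$. Here $\hat\tau_n$ is an estimated period, and $|\hat s_{(k)}-s|$ is the distance from $s$ to its $k$-th nearest neighbor after the data have been folded modulo $\hat\tau_n$. He studies $L_2$-consistency when the error of $\hat\tau_n$ is $o(k/n^2)$. In that range the folded points hardly move.

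When the period is unknown, one may instead try many periods and keep the one at which the data pile up most. We ask how large the estimator then becomes, and whether its largest value points to the true period.

Let $\|x\|$ denote the distance from $x$ to the nearest integer, and let $D_n(\alpha)$ be the $k$-th smallest of the numbers $\|\alpha(s_i-s)\|$. With the trial period $1/\alpha$, the estimator equals
$$\hat\lambda_n(s,\alpha)=\frac{k}{2nD_n(\alpha)},$$
and it is $0$ if $X([0,n])<k$. For fixed $0<a<b<\infty$, we study
$$M_n=\max_{a\le\alpha\le b}\hat\lambda_n(s,\alpha).\tag{1}$$
The main difficulty is that distant frequencies need not be nearly independent. Points that pile up at frequency $\alpha$ also do so, less tightly, at $2\alpha,3\alpha,\ldots$.

## 2. MAIN RESULTS

The first theorem gives the asymptotic distribution of $M_n$. The second shows where, for nonconstant $\lambda$, the true period takes over.

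Let $\psi(x)=x-1-\log x$, a decreasing bijection from $(0,1]$ onto $[0,\infty)$. If $R>1$, the function $2\psi(Rx)-\psi(x)$ is convex on $(0,1/R]$, tends to $\infty$ at $0$, and is negative at $1/R$. We may therefore define $\rho_*\in(0,1/R)$ and $c_*$ by
$$2\psi(R\rho_*)=\psi(\rho_*),\qquad c_*=2/\psi(\rho_*).\tag{2}$$
For example, $R=2$ gives $c_*\approx1.81$. With $\zeta$ the Riemann zeta function and $a/0=\infty$, put
$$L_k=\frac1{\zeta(k)}\sum_{d=1}^\infty\frac1{d^k}\min\Big\{b-a,\frac a{d-1}\Big\},$$
$$T_n(y)=\frac{\theta n^2}2\,L_k\Big(1-\frac\theta y\Big)e^{-k\theta/y}\frac{(k\theta/y)^{k-1}}{(k-1)!}.\tag{3}$$
On $[\theta/(1-k^{-1/2}),\infty)$, the function $T_n$ decreases from a value of order $n^2/k$ to $0$.

**Theorem 2.1.** *Suppose that either*

*(A) $\lambda$ is constant and $k\le n^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$, or*

*(B) $R>1$ and $\limsup k/\log n<c_*$.*

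*Then, as $n\to\infty$,*
$$\sup_{y\ge\theta/(1-k^{-1/2})}\big|\mathbf P(M_n<y)-e^{-T_n(y)}\big|\to0.\tag{4}$$

**Theorem 2.2.** *Suppose that $\lambda$ is continuous, that $\lambda(x)<\lambda(s)$ unless $x-s\in\tau\mathbf Z$, and that $1/(2\tau)<a<1/\tau<b$. Let $k/n\to0$ and $k/\log n\to c\in(0,\infty]$. Then*
$$M_n\to\max\Big\{\frac{\lambda(s)}{\psi^{-1}(1/c)},\ \frac{\theta}{\psi^{-1}(2/c)}\Big\}\tag{5}$$
*in $L_p$ for every $p<\infty$. Moreover, let $1/\hat\tau_n$ be the smallest maximizer in (1).*

*(i) If $c>c_*$, then (4) fails, and $n(\hat\tau_n-\tau)\to0$ in probability.*

*(ii) If $c<c_*$, then $\lim_{\delta\downarrow0}\limsup_n\mathbf P(|\hat\tau_n-\tau|\le\delta)=0$.*

In this setting, $M_n$ is thus $L_2$-consistent for $\lambda(s)$ exactly when $c=\infty$. For $c_*<c<\infty$, the maximizer finds the period within $o_p(1/n)$, but the intensity is still overestimated.

Theorem 2.1 has the following consequence.

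**Corollary 2.3.** *Suppose that (A) or (B) holds.*

*(i) If $k$ is fixed and $b_n=k\theta\{\theta n^2L_k/(2(k-1)!)\}^{1/(k-1)}$, then*
$$\mathbf P(M_n\le xb_n)\to\exp(-x^{-(k-1)}),\qquad x>0,$$
*and $\mathbf E(M_n/b_n)^p\to\Gamma(1-p/(k-1))$ for $0<p<k-1$.*

*(ii) If $k\to\infty$ and $y_n$ is the largest solution of $T_n(y)=1$, then*
$$\mathbf P\{k(1-\theta/y_n)(M_n/y_n-1)\le x\}\to\exp(-e^{-x}),\qquad x\in\mathbf R.$$

We remark that folding event times at many trial periods is standard in astronomy, see [11]. Estimators of the period of a cyclic Poisson process were studied in [15], [7] and [2]. To our knowledge, neither the limit law (4) nor the threshold (2) has appeared before.

The closest limit theorems concern two other scans. For a single interval sliding along the line, see [13], [1] and [8]. The factor $1-\theta/y$ and the use of a ballot theorem are familiar from that theory, and (5) is a law of Erdős–Rényi type [6]. In that setting distant windows are independent, and no arithmetic constant appears. Benjamini, Yadin and Zeitouni [3] scan over the step of an exact, unbroken arithmetic progression in a random set of integers. Our progressions are approximate, may have gaps, and have a real step. Our proofs use the Poisson approximation of [4], a correlation inequality of the type in [14], and the interpolation behind the covariance identities of [10, Chapter 20].

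**Remark 2.4.** The points $|s_i-s|$ form a Poisson process $Y$ on $[0,n]$, for $n\ge s$. Its mean measure $\nu$ has a density $g\le2\sup\lambda$, and $g(x)=\lambda(s+x)$ for $s<x<n-s$. Given $y$, put
$$h=\frac k{2ny},\qquad\rho=\frac\theta y,\qquad\mu=k\rho=2\theta nh,\qquad\Phi=\frac{\theta n^2}2,$$
$$E_\alpha=E_\alpha(h)=\{x\in[0,n]:\|\alpha x\|\le h\},\qquad N(\alpha)=Y(E_\alpha).$$
Then $M_n\ge y$ if and only if $N(\alpha)\ge k$ for some $\alpha\in[a,b]$. All proofs use this formulation.

## 3. PROOF OF THEOREM 2.1

Throughout, $n$ is large, and $C$ denotes positive constants independent of $n$ and $k$. Under (B) we set $\varepsilon=1/2$.

The *label* of $x\in E_\alpha$ is the integer $j$ nearest to $\alpha x$. As $\alpha$ increases, $x$ enters $E_\alpha$ when $\alpha x=j-h$ and exits when $\alpha x=j+h$. Let $m_q(\alpha)$ be the $\nu$-measure of the points of $E_\alpha$ whose label is a positive multiple of $q$. The intensities of entrances $(+)$ and exits $(-)$ with such labels are
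$$\Phi_q^\pm(\alpha)=\sum_{j=q,2q,\ldots}\frac{j\mp h}{\alpha^2}\,g\Big(\frac{j\mp h}\alpha\Big).$$
The label $0$ adds only $O(h)$ to the total measure and to the total exit intensity.

Put $H=\lceil\log^2n\rceil$. For constant $\lambda$, let $\eta=1/n$ and $\mathcal R=\emptyset$. Otherwise, let $\eta=1/H$ and
$$\mathcal R=\{\alpha\in[a,b]:\|m/(\alpha\tau)\|\le H^2/n\text{ for some integer }1\le m\le H^2\}.$$
Lemma A.1 in the Appendix estimates $m_q$ and $\Phi_q^\pm$ in terms of these quantities. Under both (A) and (B), $k\eta\to0$.

By monotonicity, it suffices to fix $u>0$, choose $y\ge\theta/(1-k^{-1/2})$ with $T_n(y)=u$, and prove that
$$\mathbf P(M_n<y)\to e^{-u}.\tag{6}$$
We have $(b-a)/\zeta(k)\le L_k\le b-a$. Stirling's formula and $T_n(y)=u$ therefore give
$$\pi_n:=\frac{e^{-\mu}\mu^{k-1}}{(k-1)!}\asymp\frac{e^{-k\psi(\rho)}}{\rho\sqrt k},\qquad n^2(1-\rho)\pi_n\asymp1.\tag{7}$$
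By passing to subsequences, we may treat two cases separately.

### Case 1: $k\le(\log n)^{1/3}$

Since $e^{-k\psi(\rho)}\ge\rho^k$ and $1-\rho\ge k^{-1/2}$, (7) implies $\rho^{k-1}\le Ckn^{-2}$. Hence
$$\mu\le\exp\{-(\log n)^{2/3}\},\qquad\frac{\Phi\mu^{k-1}}{(k-1)!}=\frac u{L_k}+o(1).\tag{8}$$

Call a set of $k$ points *aligned at* $\alpha$ if it is contained in $E_\alpha$. Its label is the vector of the labels of its points. The frequencies at which it is aligned with a given label form an interval, whose left endpoint we call a *start*. At a positive start, almost surely, one point enters while the other $k-1$ already lie in $E_\alpha$. By the Mecke formula [10, Chapter 4], the expected number of starts in $(a,b]$, over all $k$-subsets of $Y$, is
$$\frac1{(k-1)!}\int_a^b\Phi_1^+(\alpha)\,\nu(E_\alpha)^{k-1}\,d\alpha.\tag{9}$$
The expected number of subsets aligned at $a$ is at most $(C\mu)^k=o(1)$.

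Now delete the points below $n/H$, and mark the resulting quantities with a tilde. Lemma A.1(a),(b) remains true for them, with $1/H$ in place of $\eta$. The expected number of starts in an interval $G\subset(a,b]$ with label in $q\mathbf Z^k$ is
$$e_q(G)=\frac1{(k-1)!}\int_G\tilde\Phi_q^+\,\tilde m_q^{\,k-1}\,d\alpha.$$
Since $k/H\to0$ and $C^k|\mathcal R|\to0$, Lemma A.1 and (8) yield
$$e_q(G)=\frac{u|G|}{L_kq^k}+o(1)\quad\text{for fixed }q,\qquad e_q(G)\le(C/q)^k\quad\text{for all }q,\tag{10}$$
uniformly in $G$. The same computation shows that (9) equals $e_1((a,b])+o(1)$. So, with probability tending to one, no subset containing a deleted point is aligned in $[a,b]$.

Let $W$ be the number of $k$-subsets of $\tilde Y$ that are aligned somewhere in $[a,b]$. It remains to show that $\mathbf P(W=0)\to e^{-u}$.

First we compute $\mathbf EW$. Let $f_d(G)$ be the expected number of starts in $G$ whose label has greatest common divisor $d$. Then $f_d\le e_d$, and $e_q\le(C/q)^2$ for $q\ge C$, uniformly in $k$. Möbius inversion of (10) gives, for fixed $d$,
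$$f_d(G)=\frac{u|G|}{L_k\zeta(k)d^k}+o(1).\tag{11}$$

Suppose a set is aligned at two frequencies in $[a,b]$, with labels $\mathbf j$ and $\mathbf j'$. Then $|j_ij'_l-j_lj'_i|\le4bnh+2h^2<1$ for all $i,l$. Thus all its labels in $[a,b]$ are positive multiples of one primitive integer vector $\mathbf p$.

Let $\alpha\in(a,b]$ be a start with label $d\mathbf p$. For $1\le d'<d$, the interval belonging to the label $d'\mathbf p$ contains $\alpha d'/d$ and has length at most $2hH/n\le1/n$. Labels are nondecreasing in the frequency. Consequently, $\alpha$ is the smallest frequency in $[a,b]$ at which the set is aligned if $\alpha<a+a/(d-1)-2/n$, and only if $\alpha<a+a/(d-1)$. Count each set by this smallest frequency and sum (11) over $d$. The definition of $L_k$ gives
$$\mathbf EW\to u.$$

Next we bound the quantities $r_i$ of Lemma A.3, with $f$ the indicator that a set is aligned somewhere in $[a,b]$. Put $h'=2hH$, so that $nh'=H\mu/\theta\to0$. Fix $x_1,\ldots,x_i\in[n/H,n]$, with $x_1$ the largest. If $\{x_1,\ldots,x_k\}$ is aligned and $x_1$ has label $j$, then $1\le j\le bn+1$ and $\|jx_l/x_1\|\le h'$ for all $l$. The set of $x\in[0,n]$ with $\|jx/x_1\|\le h'$ has length at most $4nh'$. Therefore
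$$\int f\,d\tilde\nu^{k-i}\le(CH\mu)^{k-i}\sum_{j\le bn+1}\ \prod_{l=2}^i\mathbf I(\|jx_l/x_1\|\le h').$$
For $i=1$ this gives $r_1\le Cn^3(CH\mu)^{2k-2}$.

For $i\ge2$, note that $(j+j')h'<1$ when $j,j'\le bn+1$. If $\|j\gamma\|\le h'$ and $\|j'\gamma\|\le h'$, the two fractions approximating $\gamma$ must then coincide. The set of such $\gamma\in[0,1]$ thus has length $2h'\gcd(j,j')/\max(j,j')$. Since
$$\sum_{j,j'\le bn+1}\frac{\gcd(j,j')}{\max(j,j')}\le Cn\log n,$$
we obtain $r_i\le Ckn^2(\log n)(CH\mu)^{2k-i-1}$.

Finally, $CH\mu<1$ and $n^2\mu^{k-1}\le Ck!$ by (8). Hence
$$\max_{1\le i<k}r_i\le(CkH)^{2k}(\mu\log n+n^{-1})\to0.$$
Lemma A.3 now proves (6) in Case 1.

### Case 2: $k>(\log n)^{1/3}$

Take logarithms in (7), and use $\log(1/\rho)\le\psi(\rho)+1$ and $1-\rho\ge k^{-1/2}$. This gives
$$\log n\le k\psi(\rho)\le3\log n,\qquad\rho=n^{-o(1)},\tag{12}$$
and, under (B), $k\psi(\rho)\sim2\log n$. Since $\psi(\rho)\ge(1-\rho)^2/2$, with a reverse bound up to a constant for $\rho\ge1/2$, we also have
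$$k(1-\rho)^2\to\infty,\qquad k(1-\rho)^2\le6\log n.\tag{13}$$

Divide $[a,b]$ into $B=\lceil(b-a)n/h\rceil$ blocks of equal length $\ell$. Then $B\le n^3$, $\ell\le h/n$ and $\Phi\ell\sim\mu/4$. For an interval $J$, put $A_J=\{\max_JN\ge k\}$. Call a block *regular* if neither it nor its neighbors meet $\mathcal R$.

**Step 1. Irregular blocks are negligible.** They occur only under (B), and there are $o(B)$ of them by Lemma A.1(c). Their union can be covered by $n^{1+o(1)}$ intervals of length $\kappa h/n$, for any fixed $\kappa>0$.

Condition (B) implies $\rho\le\rho_0$ for some $\rho_0<\rho_*$. On $(0,\rho_0]$, the continuous ratio $\psi(Rx)/\psi(x)$ exceeds $1/2$, and it tends to $1$ at $0$. Also $\psi((1+2\kappa)x)\ge\psi(x)-2\kappa$. For small $\kappa$ we therefore have $(1+2\kappa)R\rho_0<1$ and
$$\liminf\frac{k\psi((1+2\kappa)R\rho)}{\log n}>1.$$
By Lemmas A.1(a) and A.2, the probability that $A_J$ occurs for some irregular $J$ tends to $0$.

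**Step 2. One block.** We show that, uniformly over intervals $J\subset[a,b]\setminus\mathcal R$ of length $\ell'\in\{\ell,2\ell\}$,
$$\mathbf P(A_J)\sim\ell'\Phi(1-\rho)\pi_n.\tag{14}$$

During $J$, almost every point enters or exits at most once in total. So the entrances, the exits, and the number of points in the *core* $\bigcap_{\alpha\in J}E_\alpha$ are independent. By Lemma A.1, the first two are Poisson processes with intensities $\Phi(1+O(\eta))$. The third is Poisson with mean $(\mu-\Phi\ell')(1+O(\eta))$.

The event $A_J$ is increasing in all three. Multiplying $\Phi$ and $\mu$ by $1\pm C\eta$ does not change the right side of (14) asymptotically, because $k\eta\to0$. By comparison, we may thus drop the factors $1+O(\eta)$.

Identify $J$ with $[0,\ell']$. The Mecke formula, applied to the entrance at which $N$ first reaches $k$, gives
$$\mathbf P(A_J)=\mathbf P(N(0)\ge k)+\Phi\pi_n\int_0^{\ell'}\chi(t)\,dt,\tag{15}$$
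where $\chi(t)=\mathbf P(\max_{[0,t]}N\le k-1\mid N(t)=k-1)$.

Put $w=k\Phi t/\mu$. Given $N(t)=k-1$, the numbers $S^+$ of entrances and $S^-$ of exits before $t$ are independent. The first is binomial with parameters $k-1$ and $w/k$, and the second is Poisson with mean $\rho w$. The order of these jumps is uniformly random. Reading them backward from $t$, the exits must never outnumber the entrances. The ballot theorem [5, Chapter III] gives
$$\chi(t)=\mathbf E\Big(1-\frac{S^-}{S^++1}\Big)^+.$$

For the binomial variable we have
$$\mathbf E\frac1{S^++1}\ge\frac{1-e^{-w}}w,\qquad\mathbf E\frac1{(S^++1)\cdots(S^++i)}\le w^{-i}.$$
The second bound implies $\mathbf E(S^++1)^{-2}\le w^{-2}+3w^{-3}$. It follows that $\mathbf E\{S^-/(S^++1)-\rho\}^2\le C/w$ for $w\ge1$. Hence $|\chi(t)-(1-\rho)|\le Cw^{-1/2}$ for all $w>0$.

The integral in (15) is therefore $\ell'(1-\rho+O(k^{-1/2}))$. Moreover, $\mathbf P(N(0)\ge k)\le\pi_n\rho/(1-\rho)$ and $\ell'\Phi\asymp k\rho$. Now (14) follows from (13).

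Write $p=\ell\Phi(1-\rho)\pi_n$. Since $L_k\to b-a$, we obtain from (7) that
$$Bp\to u,\qquad e^{-k\psi(\rho)}\le Cp.\tag{16}$$
By Step 1 and Lemma A.4, (6) will follow once we prove
$$\sum_{J\ne J'\text{ regular}}\operatorname{Cov}(\mathbf I(A_J),\mathbf I(A_{J'}))\to0.\tag{17}$$
For adjacent blocks, (14) applied to $J$, $J'$ and $J\cup J'$ gives $\mathbf P(A_J\cap A_{J'})=o(p)$. These pairs contribute $o(1)$. From now on, $J$ and $J'$ are distinct, regular and nonadjacent.

**Step 3. Overlaps.** Put $U_J=\bigcup_{\alpha\in J}E_\alpha$ and $r=r(J,J')=\nu(U_J\cap U_{J'})/\mu$. Fix $\delta\in(0,\varepsilon)$, to be chosen in Step 5. We claim that
$$r\le4/5,\qquad\#\{J':r(J,J')\ge v\}\le Cv^{-2}\quad\text{for }v\ge n^{-\delta}.\tag{18}$$

A point $x\in U_J$ has a single label $j$ during $J$, and $|\alpha x-j|\le2h$ for all $\alpha\in J$. Let $\mathcal L$ be the set of label pairs $(j,j')\ne(0,0)$ of points in $U_J\cap U_{J'}$, and let $Q=\#\mathcal L$. Then $r\le C(Q+1)/n$. Every pair in $\mathcal L$ satisfies
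$$1\le j,j'\le bn+1,\qquad|j\beta/\alpha-j'|\le Ch\quad\text{for all }\alpha\in J,\ \beta\in J'.$$

If $\mathcal L\cup\{(0,0)\}$ is not collinear, its convex hull is a lattice polygon of area at most $Cnh$. Pick's theorem then gives $Q\le Cnh+1$, so that $r<n^{-\delta}$.

Hence, if $r\ge v\ge n^{-\delta}$, the set $\mathcal L$ consists of at least $vn/C$ positive multiples of one primitive vector $(q,q')$. Considering the largest multiple, we find
$$q,q'\le C/v,\qquad|\beta/\alpha-q'/q|\le Ch/(vnq)\quad\text{for all }\alpha\in J,\ \beta\in J'.$$
Fix $\alpha$. For each $q$ there are $O(q)$ possible values of $q'$. All the blocks $J'$ in question therefore lie in a set of length at most $Ch/(nv^2)$. This proves the second part of (18).

Suppose that $r>4/5$, so that $q,q'\le C$. If $q\ge2$, and $\alpha$ is the left endpoint of $J$, Lemma A.1 gives
$$r\mu\le m_q(\alpha)+\int_J\Phi_q^++O(h)\le(5/8+o(1))\mu.$$
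The case $q'\ge2$ is symmetric. If $q=q'=1$, each point of the overlap has the same label in both blocks, and so stays in $E_\alpha$ between them. It then belongs to the core of a neighbor of $J$, which has measure $(3/4+o(1))\mu$. Each case is a contradiction, and (18) is proved.

In the last two steps, $K=\lceil\log^6n\rceil$.

**Step 4. Pairs with $r\le n^{-\delta}$.** Let $Z$ be Poisson with mean $m\in[\mu/2,\mu]$. We first find $\sigma$ such that
$$\mathbf P(Z=i-1)\le\sigma\mathbf P(Z\ge i)+n^{-10}\quad(i\le k),\qquad\sigma+\mu\sigma^2\le n^{o(1)}.\tag{19}$$
If $k\le K$, take $\sigma=2/\rho$ and use $\mathbf P(Z=i-1)=(i/m)\mathbf P(Z=i)$.

If $k>K$, then $m\asymp k$. For $i>m+\sqrt m\log n$, we have $\mathbf P(Z=i-1)\le n^{-10}$. For smaller $i\ge1$, each of the next $\lfloor\sqrt m/\log n\rfloor$ ratios of consecutive Poisson probabilities is at least $1-2\log n/\sqrt m$. So $\sigma=C\log n/\sqrt\mu$ works.

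For $0\le t\le1$, replace $Y$ on $O=U_J\cap U_{J'}$ by three independent Poisson processes, with intensities $tg$, $(1-t)g$ and $(1-t)g$. Compute the maximal count $\Xi$ on $J$ using the first two, and the maximal count $\Xi'$ on $J'$ using the first and third. Put $F(t)=\mathbf P(\Xi\ge k,\Xi'\ge k)$. Then
$$F(0)=\mathbf P(A_J)\mathbf P(A_{J'}),\qquad F(1)=\mathbf P(A_J\cap A_{J'}).$$
Let $\nabla_x$ denote the increment caused by adding a point at $x$. Differentiating with respect to the three intensities [10, Chapter 19] gives
$$F'(t)=\int_O\mathbf E\big[\nabla_x\mathbf I(\Xi\ge k)\,\nabla_x\mathbf I(\Xi'\ge k)\big]\,\nu(dx)\le r\mu\,\mathbf P(\Xi=\Xi'=k-1).$$

Let $Z$ count the points in the core of $J$ outside $U_{J'}$, and define $Z'$ symmetrically. Their means lie in $[\mu/2,\mu]$, and $Z$, $Z'$ and $(\Xi-Z,\Xi'-Z')$ are independent. Condition on the last pair and apply (19) twice. This gives $F'\le r\mu(\sigma^2F+n^{-9})$.

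Since $r\mu\sigma^2\le n^{-\delta+o(1)}$, Gronwall's inequality yields $F(1)\le(1+o(1))(F(0)+n^{-8})$. These pairs thus contribute at most $B^2(o(p^2)+2n^{-8})=o(1)$ to (17).

**Step 5. Pairs with $r>n^{-\delta}$.** Put $\rho_r=\rho+r(1-\rho)$. Let $V\subset U_J$ and $V'\subset U_{J'}$ have $\nu$-measure at most $\mu(1+C/k)$. We have
$$\log\mathbf Ez_1^{Y(V)}z_2^{Y(V')}=\nu(V)(z_1-1)+\nu(V')(z_2-1)+\nu(V\cap V')(z_1-1)(z_2-1).$$
Markov's inequality with $z_1=1/\rho$ and $z_2=1/\rho_r$ gives, for $\Delta\ge0$,
$$\mathbf P(Y(V)\ge k-\Delta,\ Y(V')\ge k-\Delta)\le C\rho^{-2\Delta}e^{-k\psi(\rho)-k\psi(\rho_r)}.\tag{20}$$

Cut each block into $K$ equal pieces. If $k\le K$, let $V$ be the union of the sets $E_\alpha$ over a piece, and take $\Delta=0$. Then $N\le Y(V)$ on the piece.

If $k>K$, let $V=E_\alpha$ at the left endpoint of the piece, and take $\Delta=\sqrt k/\log n$. By (13), $\rho^{-2\Delta}\le C$. On the piece, the entrance and exit processes have means at most $k/K$, and their mean functions differ by $O(k\eta)=o(1)$. By Bernstein's maximal inequality, $N\le Y(V)+\Delta$ throughout the piece, except with probability at most $\exp\{-\min(\Delta^2K/k,\Delta)/C\}\le n^{-10}$.

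In both cases $\nu(V)\le\mu(1+C/k)$. Summing (20) over pairs of pieces and using (16), we get
$$\mathbf P(A_J\cap A_{J'})\le CK^2p\,e^{-k\psi(\rho_r)}+n^{-9}.\tag{21}$$

Let $v=\max(\rho,r)$. Since $r\le4/5$, we have $\rho_r\le\phi(v):=\min\{2v,1-(1-v)/5\}$. The ratio $\psi(\phi(v))/\psi(v)$ is positive and continuous on $(0,1)$, with limits $1$ and $1/25$ at the endpoints. Also $\psi(r)\ge C^{-1}\log(1/r)$ on $(0,4/5]$. Together with (12), this yields an absolute constant $c_0>0$ such that
$$e^{-k\psi(\rho_r)}\le n^{-c_0}+r^{c_0k}.$$

Choose $\delta=\min(\varepsilon,c_0)/3$. Group the values of $r$ between consecutive powers of $4/5$ and apply (18). By (21), the remaining pairs contribute at most
$$CK^2Bp\,\{n^{2\delta-c_0}+(4/5)^{c_0k}\}+B^2n^{-9}.$$
This tends to $0$ because $k>(\log n)^{1/3}$. Hence (17) holds, and Theorem 2.1 is proved. ∎

**Proof of Corollary 2.3.** For fixed $k$ we have $T_n(xb_n)\to x^{1-k}$, which gives the limit law. Formula (9) and Lemma A.1(a) hold for every $h<1/2$. They show that $\mathbf P(M_n\ge y)\le C(y^{-k}+n^2y^{1-k})$ for $y\ge b_n$. Thus $\mathbf P(M_n\ge xb_n)\le Cx^{1-k}$ for $x\ge1$, and the moments of order $p<k-1$ converge.

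If $k\to\infty$, then $k(1-\theta/y_n)^2\to\infty$ by (8) and (13). Since
$$\frac{d\log T_n}{d\log y}=-\frac{k(1-\rho)^2-1}{1-\rho},$$
we obtain $T_n\big(y_n[1+x/\{k(1-\theta/y_n)\}]\big)\to e^{-x}$. This proves (ii). ∎

## 4. PROOF OF THEOREM 2.2

Write $y_1=\lambda(s)/\psi^{-1}(1/c)$ and $y_2=\theta/\psi^{-1}(2/c)$. Here $R=\lambda(s)/\theta>1$, and (2) shows that $y_1-y_2$ has the sign of $c-c_*$. For fixed $y$, we have $h\to0$ and $1/h\le Cn$.

First we prove the upper bound in (5). Off $\mathcal R$, apply Lemma A.2 with $O(n^2)$ intervals and the measure bound in Lemma A.1(b). On $\mathcal R$, apply it with at most $n^{1+o(1)}$ intervals and the bound in Lemma A.1(a). Taking $\kappa$ small, we obtain
$$\sup_{[a,b]\setminus\mathcal R}\hat\lambda_n(s,\alpha)\le y_2+o_p(1),\qquad\sup_{\mathcal R}\hat\lambda_n(s,\alpha)\le y_1+o_p(1).\tag{22}$$

Next we prove the lower bound. Fix $0<y<y_1$ and a small $\kappa>0$, and put
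$$\alpha_i=\frac1\tau+\frac{3ih}{\kappa n},\qquad0\le i\le\frac{\kappa^2}{3h}.$$
For $x\in[\kappa n,n]$ and $i\ne i'$, we have $3h\le|\alpha_i-\alpha_{i'}|x\le\kappa$. So the sets $E_{\alpha_i}\cap[\kappa n,n]$ are disjoint, and their counts are independent. On these sets $\|x/\tau\|\le\kappa+h$. By continuity, given $v<\lambda(s)/y$, each of them has $\nu$-measure at least $vk$ if $\kappa$ is small enough.

If $c=\infty$, choose $v>1$. The first set then contains at least $k$ points with probability tending to one. If $c<\infty$, choose $v<1$ with $c\psi(v)<1$. There are $n^{1-o(1)}$ sets, and by Stirling's formula each contains at least $k$ points with probability at least $n^{-c\psi(v)+o(1)}$. In both cases $\mathbf P(M_n\ge y)\to1$.

If $y_2>y_1$, then $c<c_*$ and Theorem 2.1 applies. For $\theta<y<y_2$ we have $T_n(y)\to\infty$, so again $\mathbf P(M_n\ge y)\to1$. This proves (5) in probability.

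Lemma A.2 with $\kappa=1$ also gives, for a constant $y_0>1$,
$$\mathbf P(M_n\ge y)\le Cn^2y(C/y)^k\le y^{-k/2},\qquad y\ge y_0,$$
since $n^2\le C^k$. Hence (5) holds in every $L_p$.

To prove (i), note that for $y_2<y<y_1$ we have both $T_n(y)\to0$ and $\mathbf P(M_n<y)\to0$. Thus (4) fails. Now fix $\delta>0$, and let $G=\{\alpha\in[a,b]:|\alpha-1/\tau|\ge\delta/n\}$. We claim that
$$\limsup_n\ \sup_{\alpha\in G}\frac1{\alpha n}\sum_{1\le j\le\alpha n}\lambda(s+j/\alpha)<\lambda(s).\tag{23}$$

Otherwise, the averages tend to $\lambda(s)$ along some sequence $\alpha_n\in G$. Put $\gamma_n=1/(\alpha_n\tau)$ and $l_n=\lfloor\alpha_nn\rfloor$. Since the peak is unique, the empirical distribution of $j\gamma_n$ modulo $1$, for $j\le l_n$, converges to the point mass at $0$. Its first Fourier coefficient has modulus $|\sin\pi l_n\gamma_n|/(l_n|\sin\pi\gamma_n|)$, read as $1$ for integer $\gamma_n$. This can tend to $1$ only if $n\|\gamma_n\|\to0$. But $\gamma_n$ stays in a compact subset of $(0,2)$, so $n|\gamma_n-1|\to0$. This contradicts $\alpha_n\in G$.

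By (23) and uniform continuity, there is $\lambda'\in(0,\lambda(s))$ such that $\nu(E_\alpha(h))\le2nh\lambda'$ on $G$, for small $h$ and large $n$. Repeating the proof of (22) gives
$$\sup_G\hat\lambda_n(s,\alpha)\le\max\{y_2,\ y_1\lambda'/\lambda(s)\}+o_p(1).$$
The maximum on the right is smaller than $y_1$. Hence $\mathbf P(1/\hat\tau_n\in G)\to0$, which proves (i).

For (ii), choose $y$ with $T_n(y)=u$ as in (6). Apply Theorem 2.1 both to $[a,b]$ and to $[1/\tau-\delta,1/\tau+\delta]$. The constant $L_k$ of the latter interval is at most $2\delta$. If the maximizer lies in that interval, then either $M_n<y$ or the maximum over that interval is at least $y$. Therefore
$$\limsup_n\mathbf P(|1/\hat\tau_n-1/\tau|\le\delta)\le e^{-u}+\frac{2\delta u}{b-a}.$$
Letting $\delta\downarrow0$ and then $u\to\infty$ proves (ii), and with it Theorem 2.2. ∎

## APPENDIX

The first two lemmas describe the sets $E_\alpha$.

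**Lemma A.1.** *The following hold uniformly in $0<h<1/2$ and $\alpha\in[a,b]$.*

*(a) We have $\nu(E_\alpha)\le(R+C/n)\mu$. For every $q\ge1$, $m_q(\alpha)\le C\mu/q$ and $\Phi_q^\pm(\alpha)\le C\Phi/q$.*

*(b) If $\alpha\notin\mathcal R$ and $q\le H$, then $m_q(\alpha)=\mu(1/q+O(\eta))$ and $\Phi_q^\pm(\alpha)=\Phi(1/q+O(\eta))$.*

*(c) The set $\mathcal R$ is a union of $O(H^4)$ intervals of total length $O(H^4/n)$.*

**Proof:** For $|z|\le1/2$ and $i\in\{0,1\}$, put $S_i(z)=(\alpha n)^{-1}\sum(x/n)^ig(x)$. The sum runs over $x=(j+z)/\alpha\le n$ with $j=q,2q,\ldots$. Then
$$m_q=n\int_{-h}^hS_0(z)\,dz,\qquad\Phi_q^\pm=n^2S_1(\mp h).$$
The sum has at most $(\alpha n+1)/q$ terms, and $g(x)=\lambda(s+x)$ in all but $O(1)$ of them. This proves (a).

For (b), the inequalities of Koksma and Erdős–Turán [9, Chapter 2] give, uniformly in $v\in\mathbf R$ and $l\le Cn$,
$$\Big|\sum_{j=1}^l\lambda(v+jq/\alpha)-l\theta\Big|\le C\Big(\frac nH+\sum_{m=1}^H\frac1{m\|mq/(\alpha\tau)\|}\Big).$$
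For constant $\lambda$ the left side vanishes. Otherwise the right side is at most $Cn/H$, by the definition of $\mathcal R$. Partial summation yields $S_i(z)=\theta/((i+1)q)+O(\eta)$, which proves (b).

For (c), each $m\le H^2$ contributes $O(m)$ intervals of length $O(H^2/(mn))$. ∎

**Lemma A.2.** *Let $G\subset[a,b]$ be covered by $\mathcal N$ intervals of length $\kappa h/n$. If $0<v<1$ and $\nu(E_\alpha((1+\kappa)h))\le vk$ for all $\alpha\in G$, then*
$$\mathbf P(\sup_GN\ge k)\le\mathcal Ne^{-k\psi(v)}.$$

**Proof:** If $|\beta-\alpha|\le\kappa h/n$, then $E_\beta(h)\subset E_\alpha((1+\kappa)h)$. Choose one $\alpha\in G$ in each interval that meets $G$, and apply the Chernoff bound for a Poisson variable. ∎

The remaining two lemmas are known results.

**Lemma A.3.** *Let $Y$ be a Poisson process on $\mathbf R$ with finite nonatomic mean measure $\nu$. Let $f$ be a symmetric measurable indicator function on $\mathbf R^k$, and let $W$ count the $k$-subsets of $Y$ with $f=1$. Then*
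$$|\mathbf P(W=0)-e^{-\mathbf EW}|\le\frac{2^{k+1}}{k!}\max_{1\le i<k}r_i,\qquad r_i=\int\Big(\int f\,d\nu^{k-i}\Big)^2d\nu^i.$$

**Proof:** This is a special case of [4, Theorem 3.1]. ∎

**Lemma A.4.** *For increasing events $A_1,\ldots,A_B$ of a Poisson process,*
$$0\le\mathbf P\Big(\bigcap_iA_i^c\Big)-\prod_i\mathbf P(A_i^c)\le\sum_{i<j}\operatorname{Cov}(\mathbf I(A_i),\mathbf I(A_j)).$$

**Proof:** Both $\max_{i<j}\mathbf I(A_i)$ and $\sum_{i<j}\mathbf I(A_i)-\max_{i<j}\mathbf I(A_i)$ are increasing. By the Harris inequality [10, Chapter 20], each has nonnegative covariance with $\mathbf I(A_j)$. The claim follows by induction on $j$. ∎
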